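# Before Greed: The Phases of Optimal Time-Abstract Schedulers for CTMDPs and Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-bounded reachability in a continuous-time Markov decision process (CTMDP) is known to admit optimal time-abstract schedulers that become greedy after a finite preamble. We ask what they do during this preamble, and how long it really is. We study a fixed model for large time bounds $t$, and require optimality for every combination of past exit rates and current location.

It turns out that optimal schedulers discount. Every non-empty history determines a discount rate. Once this rate exceeds a non-positive threshold of the model by a fixed margin, every optimal action is optimal for the discounted problem, except in finitely many explicit windows of $O(\sqrt t)$ steps. For almost all uniform CTMDPs, we determine the optimal scheduler at all but a bounded number of steps.

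If the discount-optimal actions change somewhere above the threshold, we obtain the length of the preamble up to an additive constant. The coefficient of its square-root term is given by a zero of a Hermite polynomial. For every uniform CTMDP, we determine the limit of this length divided by $t$, which can be transcendental. With the threshold set to zero, the discounting theorem and both results on the length extend to Markov games.

## 1 Introduction

Continuous-time Markov decision processes model systems in which a controller chooses between actions with random outcomes and exponentially distributed durations. In the *time-bounded reachability problem*, the controller, or scheduler, maximises the probability of entering a goal region by a deadline $t$.

A *time-abstract* scheduler has to do this without a clock. It sees the locations and actions of the past, and can only guess from them how much time is left. In a *uniform* CTMDP, where all actions have the same exit rate $\lambda$, the number of steps is all the evidence it has.

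**Optimal schedulers.** Baier et al. [1] showed how to approximate optimal time-abstract control of uniform CTMDPs by backward induction, and Butkova et al. [4] built an algorithm for timed control on this method. Rabe and Schewe [11] proved that optimal time-abstract schedulers exist for all CTMDPs. Brázdil et al. [3] independently constructed optimal strategies for uniform games.

Both constructions show that a positional *greedy* scheduler is optimal after sufficiently many steps. The *greed bound* of [11] is $\lceil 2\lambda t/\mu\rceil$, where $\mu$ measures the smallest advantage of a greedy action over a non-greedy one. The decisions before this bound are left to exhaustive search or backward induction, separately for each $t$. To our knowledge, neither their structure nor the true size of the greed bound has been determined.

Our answer is related to turnpike theorems, which state that optimal decisions far from the horizon are optimal for a stationary problem. Such theorems are known for a fixed discount factor [12] and for random horizons [9], and their dependence on the discount factor has been studied in [7, 10]. In our setting no discount factor is given, and a single optimal scheduler passes through a whole sequence of stationary problems.

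**Contribution.** To a history with exit rates $\lambda_1,\dots,\lambda_n$ we assign the discount rate $\alpha$ that solves
$$\sum_{i=1}^n\frac1{\lambda_i+\alpha}=t .$$
In a uniform model, this amounts to the discount factor $\lambda t/n$ per step. The discounted problem is well defined above a threshold $\alpha_0\le0$, and its optimal actions change only at finitely many critical rates $\alpha_1<\dots<\alpha_k$. For a fixed model and large $t$, we prove the following.

- For $\alpha\ge\alpha_0+\varepsilon$, every optimal action is discount-optimal for $\alpha$, outside of explicit windows around the critical rates (Theorem 3.5). Greed is the last of the resulting phases.
- For almost all uniform CTMDPs, the optimal scheduler follows a sequence of positional schedulers that does not depend on $t$. It changes between them at the steps $(\lambda+\alpha_j)t+O(1)$ (Corollary 3.8).
- If $k\ge1$, the least valid greed bound is $\bar n+h_m\sqrt{\bar n}+O(1)$. Here $\bar n=(\lambda_{\max}+\alpha_k)t$, $m$ is the multiplicity of $\alpha_k$, and $h_m$ is the largest zero of the $m$-th Hermite polynomial (Theorem 3.6).
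- For every uniform CTMDP, the least valid greed bound divided by $t$ converges to an explicit constant (Theorem 3.9).

For the example of [11], where the bounds $\lceil72t\rceil$ and $\lceil42t\rceil$ were obtained, the true bound is $12t+O(1)$, and there is an earlier change of policy at $6t+O(1)$. Section 4 treats games.

These results concern exact optimality. As in [11], a greed bound has to be valid whatever happened before, so a particular initial distribution may permit a shorter preamble. For non-uniform models we treat history-dependent schedulers, not hop-counting ones.

Our tools are classical. They are the finite partition of discount rates into optimality regions [2, 13], negative rates as a model of risk aversion [8], the saddle point method [5], and the comparison of a pole with a saddle point that underlies Szegő's curve [14]. The splitting of a multiple zero into Hermite zeros is familiar from the backward heat equation.

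## 2 Continuous-Time Markov Decision Processes

A CTMDP $\mathcal M=(L,\mathit{Act},\mathbf R,\nu,B)$ has finite sets of locations and actions, real rates $\mathbf R(l,a,l')\ge0$, an initial distribution $\nu$, and an absorbing goal region $B$. We write $N=L\setminus B$ and assume $N\ne\emptyset$.

An action is enabled in $l$ if its exit rate $\lambda(l,a)=\sum_{l'}\mathbf R(l,a,l')$ is positive. Every location has an enabled action, and we only consider these. The action takes an exponentially distributed time with rate $\lambda(l,a)$. Independently of this time, it leads to $l'$ with probability $\mathbf P(l,a,l')=\mathbf R(l,a,l')/\lambda(l,a)$. The least and greatest exit rates in $N$ are $\lambda_{\min}$ and $\lambda_{\max}$.

The model is fixed throughout. Constants may depend on it and on explicitly fixed parameters, but never on $t$ or on the history.

**Schedulers.** A time-abstract scheduler maps finite sequences of locations and actions to distributions over actions. A positional scheduler fixes one action for each location.

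**Profiles.** A *profile* $x=\{\lambda_1,\dots,\lambda_n\}$ is a multiset of exit rates of locations in $N$. We write $|x|=n$, and $x+\lambda$ for the result of adding a rate. Let $T_x$ be a sum of independent exponential variables with these rates. For $n\ge1$, let $f_x$ be its density. Conditional on a time-abstract history with profile $x$, the elapsed time is distributed as $T_x$.

**Loss.** Suppose that we continue from $l\in N$ with a scheduler $\mathcal S$, which needs the time $\tau\in(0,\infty]$ to reach $B$. The goal is reached in time with probability $\Pr(T_x\le t)-U^{\mathcal S}(x,l)$, where
$$U^{\mathcal S}(x,l)=\Pr(T_x\le t<T_x+\tau)$$
is the *loss*. Let $q(x,\lambda)=\Pr(T_x\le t<T_{x+\lambda})$ be the probability that the deadline passes during the next step. The optimal loss $U=\inf_{\mathcal S}U^{\mathcal S}$ satisfies
$$U(x,l)=\min_aQ(x,l,a),\qquad Q(x,l,a)=q(x,\lambda)+\sum_{l'\in N}\mathbf P(l,a,l')\,U(x+\lambda,l'),\tag{1}$$
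where $\lambda=\lambda(l,a)$.

All losses are at most $\Pr(T_x\le t)$, which tends to $0$ uniformly as $|x|\to\infty$. Iterating (1) shows that $U$ is the only solution that tends to $0$ in this way. The same holds on any set of profiles that is closed under adding rates.

We call the minimisers in (1) *optimal at $(x,l)$*. A scheduler is optimal if, and only if, it almost surely uses optimal actions until it reaches $B$.

**Greedy Schedulers.** In a uniform CTMDP, the *step probability vector* $d_{l,\mathcal S}$ has as its $i$-th entry the probability of reaching $B$ from $l$ within $i$ steps. Greedy schedulers maximise these vectors lexicographically [11]. We write $d_l$ for the maximum, and $d_{l,a}$ for the vector obtained by playing $a$ once and greedily afterwards. The action $a$ is greedy if $d_{l,a}=d_l$.

For a non-uniform CTMDP, the greedy actions are those of its uniformisation, in which self-loops raise all exit rates to a common value.

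**Exact Greed Bound.** Fix a positional greedy scheduler. The *exact greed bound* $n^*(t)$ is the least $n$ such that this scheduler attains $U(x,l)$ for all $l\in N$ and all profiles with $|x|\ge n$.

## 3 The Phases of Optimal Time-Abstract Schedulers

We first introduce the discounted problems and their phases. We then estimate the effect of a single deviation from a discount-optimal scheduler, and show that later changes of policy cannot outweigh it.

### 3.1 Discount-Optimal Schedulers

For $\alpha>-\lambda_{\min}$, consider the problem of minimising $\mathbb E\int_0^\tau e^{-\alpha s}ds$. For $\alpha>0$, this is discounted reachability. For $\alpha=0$, it minimises the expected time to the goal, and for $\alpha<0$ it minimises an exponential moment of this time.

The value $W_\alpha$ is the least solution in $[0,\infty]^N$ of
$$W(l)=\min_aW(l,a),\qquad W(l,a)=\frac{1+\sum_{l'\in N}\mathbf R(l,a,l')W(l')}{\lambda(l,a)+\alpha}.\tag{2}$$
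It is non-increasing in $\alpha$ and finite for $\alpha>0$. We define the threshold
$$\alpha_0=\inf\{\alpha>-\lambda_{\min}: W_\alpha\text{ is finite everywhere}\}\le0 .$$
It is negative if $B$ can be reached from every location. For $\alpha>\alpha_0$, let $A_\alpha(l)$ be the set of minimisers in (2). We call $\alpha$ *critical* if these sets are not all constant in a neighbourhood of $\alpha$.

For a positional scheduler $\mathcal S$, let $H_l(s)=\Pr(\tau>s)$ when starting in $l$. Let $H_{l,a}(s)$ be the same probability when the first action is replaced by $a$. The *gap* of $(l,a)$ and its Laplace transform are
$$g_{l,a}=H_{l,a}-H_l,\qquad \hat g_{l,a}(\alpha)=\int_0^\infty e^{-\alpha s}g_{l,a}(s)\,ds .$$
The gap is an exponential polynomial with $|g_{l,a}|\le1$, and its transform is a rational function.

**Lemma 3.1.** *There are finitely many critical rates $\alpha_1<\dots<\alpha_k$, and they are algebraic if $\mathbf R$ is rational. Put $\alpha_{k+1}=\infty$. Let $A_j(l)$ be the value of $A_\alpha(l)$ on the* phase *$I_j=(\alpha_j,\alpha_{j+1})$, and let $\mathcal S_j$ be a positional scheduler that chooses from these sets. The following hold for $\mathcal S_j$.*

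1. *If $a\in A_j(l)$, then $g_{l,a}=0$. Otherwise, $\hat g_{l,a}>0$ on $I_j$.*
2. *If $\beta>\alpha_0$ lies in the closure of $I_j$, then the transforms of all $H_l$ and $H_{l,a}$ converge for some $\alpha<\beta$.*
3. *At a critical end point of $I_j$, some $\hat g_{l,a}$ with $a\notin A_j(l)$ vanishes.*

*Moreover, $A_k(l)$ is the set of greedy actions.*

**Proof.** Equation (2) has at most one finite non-negative solution. Indeed, let $W,W'$ be two such solutions, which are necessarily positive, and let $c$ be minimal with $W'\le cW$. If $c>1$, then $W'(l,a)<cW(l,a)$ for all $l$ and $a$, contradicting minimality. Thus $W'\le W$, and equality follows by symmetry.

The set $\{\alpha>\alpha_0:a\in A_\alpha(l)\}$ is therefore first-order definable over the reals. By the Tarski–Seidenberg theorem, it is a finite union of points and intervals, whose end points are algebraic for rational $\mathbf R$.

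The cost $W^{\mathcal S}_\alpha(l)=\int_0^\infty e^{-\alpha s}H_l(s)\,ds$ of a positional scheduler is the least non-negative solution of a linear system $W=b+M_\alpha W$ with $b>0$ and $M_\alpha\ge0$. This system has a finite non-negative solution exactly if $M_\alpha$ has spectral radius below $1$, and the solution is then unique. Hence $W^{\mathcal S_j}_\alpha=W_\alpha$ on $I_j$. This gives $\hat g_{l,a}(\alpha)=W_\alpha(l,a)-W_\alpha(l)$ on $I_j$, which proves (1).

For (2), the cost $W^{\mathcal S_j}_\beta$ is finite. At the left end point this follows from $W_\alpha\le W_\beta$ and monotone convergence, and elsewhere from monotonicity. The condition on the spectral radius is open in $\alpha$, so the costs remain finite slightly below $\beta$.

If (3) failed, then $W^{\mathcal S_j}_\alpha$ would solve Equation (2), with the same minimisers, on both sides of the end point. The end point would then not be critical.

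Finally, adding self-loops changes neither the solution of Equation (2) nor its minimisers. In a uniform model, the cost of any scheduler for $\alpha>0$ is $\sum_i(1-d_{l,\mathcal S}[i])\lambda^i/(\lambda+\alpha)^{i+1}$. Comparing two such series for all large $\alpha$ is the same as comparing the step probability vectors lexicographically. ∎

The *multiplicity* of a critical end point of $I_j$ is the largest order to which some $\hat g_{l,a}$ with $a\notin A_j(l)$ vanishes there. A critical rate may have different multiplicities in its two adjacent phases.

When a phase and $\mathcal S=\mathcal S_j$ are fixed, we put
$$\Delta(x,l,a)=\int_0^tf_x(t-s)\,g_{l,a}(s)\,ds,\qquad D=U^{\mathcal S}-U,$$
with $\Delta=g_{l,a}(t)$ for the empty profile. Playing $a$ once and then following $\mathcal S$ has the loss $Q^{\mathcal S}=U^{\mathcal S}+\Delta$. Consequently,
$$Q(x,l,a)=U^{\mathcal S}(x,l)+\Delta(x,l,a)-\sum_{l'\in N}\mathbf P(l,a,l')\,D(x+\lambda(l,a),l').\tag{3}$$

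By the uniqueness in (1), $\mathcal S$ is optimal on a set of profiles closed under adding rates if, and only if, $\Delta\ge0$ on this set. In particular, $n^*(t)$ is the least $n$ such that, for the last phase, $\Delta\ge0$ whenever $|x|\ge n$.

### 3.2 The Discount Rate of a History

Let $f_{x,\alpha}$ be the density obtained from $f_x$ by increasing all rates by $\alpha$. Its mean and standard deviation are
$$w_\alpha(x)=\sum_i\frac1{\lambda_i+\alpha},\qquad\sigma_\alpha(x)=\Big(\sum_i\frac1{(\lambda_i+\alpha)^2}\Big)^{1/2},$$
and
$$f_x(s)=e^{\alpha s}f_{x,\alpha}(s)\prod_i\frac{\lambda_i}{\lambda_i+\alpha}.\tag{4}$$

The *implied rate* $\alpha(x)$ of a non-empty profile is the unique $\alpha>-\min x$ with $w_\alpha(x)=t$. It increases when a rate is added. We normalise losses by
$$Z_x=\frac{e^{\alpha t}}{\sqrt{2\pi}\,\sigma_\alpha(x)}\prod_i\frac{\lambda_i}{\lambda_i+\alpha},\qquad\alpha=\alpha(x).$$

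Suppose that $\alpha(x)$ lies in a fixed compact interval $K\subset(-\lambda_{\min},\infty)$. Then $|x|=\Theta(t)$ and $\sigma_\beta(x)=\Theta(\sqrt t)$ for $\beta\in K$. Since $\partial_\alpha w_\alpha=-\sigma_\alpha^2$, one step changes $\alpha(x)$ by $O(1/t)$. Moreover, $\alpha(x)$ minimises $e^{\alpha t}\prod_i\lambda_i/(\lambda_i+\alpha)$. Applying this fact to $x+\lambda$ gives
$$Z_{x+\lambda}\le(1+o(1))\,\frac{\lambda}{\lambda+\alpha(x)}\,Z_x .\tag{5}$$

We use the Hermite polynomials $\mathrm{He}_m(u)=\mathbb E(u+\mathrm i\xi)^m$, where $\xi$ is standard normal. Their zeros are real and simple. The largest zeros $h_1=0$, $h_2=1$, $h_3=\sqrt3,\dots$ increase strictly.

**Lemma 3.2.** *Let $g$ be bounded and measurable, with $\int_0^\infty e^{-\alpha's}|g(s)|\,ds<\infty$ for some $\alpha'<\min K$. Uniformly for $\alpha(x)\in K$, as $t\to\infty$,*
$$\int_0^tf_x(t-s)g(s)\,ds=Z_x\big(\hat g(\alpha(x))+O(t^{-1/2})\big).\tag{6}$$
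*If $\hat g(\alpha)=\kappa(\alpha-\beta)^m+O(|\alpha-\beta|^{m+1})$ near some $\beta\in K$, with $m\ge0$, then the integral also equals*
$$\frac{Z_x}{\sigma_\beta(x)^{m}}\Big(\kappa\,\mathrm{He}_m(u)+O\big((1+|u|)^{m+1}t^{-1/2}\big)\Big),\qquad u=\frac{w_\beta(x)-t}{\sigma_\beta(x)}.\tag{7}$$

**Proof.** Write $\alpha=\alpha(x)$, $\sigma=\sigma_\alpha(x)$, $n=|x|$, and $b_i=1/(\lambda_i+\alpha)$, so that $\sum b_i=t$. By (4) and Fourier inversion, the integral is
$$\frac{Z_x}{\sqrt{2\pi}}\int_{\mathbb R}\chi(\xi)\,\hat g(\alpha+\mathrm i\xi/\sigma)\,d\xi,\qquad\chi(\xi)=\prod_i\frac{e^{\mathrm i\xi b_i/\sigma}}{1+\mathrm i\xi b_i/\sigma}.$$

For $|\xi|\le t^{1/6}$, we have $\chi(\xi)=\exp(-\xi^2/2+O(|\xi|^3/\sqrt t))$. For all $\xi$, we have $|\chi(\xi)|\le(1+c\xi^2/n)^{-n/2}$ with a constant $c>0$. This bound decreases in $n$, so for large $t$ it is $O(|\xi|^{-p})$ for any fixed $p$. Together, these estimates give
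$$\int_{\mathbb R}\big|\chi(\xi)-e^{-\xi^2/2}\big|\,(1+|\xi|)^p\,d\xi=O(t^{-1/2})\quad\text{for every fixed }p.$$

The function $\hat g$ and each of its derivatives are bounded on the half-plane $\mathrm{Re}\,z\ge\min K$. This yields (6). It also shows that $\hat g(z)=\kappa(z-\beta)^m+O(|z-\beta|^{m+1})$ on the whole half-plane. Inserting this expansion yields (7), with $\sigma$ in place of $\sigma_\beta(x)$ and $\tilde u=\sigma(\alpha-\beta)$ in place of $u$.

Finally, $w_\beta(x)-t=(\alpha-\beta)\sum_ib_i/(\lambda_i+\beta)$. Hence $u$ and $\sigma_\beta(x)$ differ from $\tilde u$ and $\sigma$ by factors that lie between two positive constants and equal $1+O(|\alpha-\beta|)$. Since $|\alpha-\beta|=O(|\tilde u|/\sqrt t)$, the replacement is absorbed by the error term. ∎

Away from critical rates, (6) shows that $\Delta$ has the sign of the discounted gap. We use (7) close to them. Let $\beta$ be a critical end point of $I_j$ with multiplicity $m$. The *depth* of $x$ in $I_j$, seen from $\beta$, is
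$$\delta(x)=\pm\big(w_\beta(x)-t\big)-h_m\sigma_\beta(x),$$
with $+$ for the left and $-$ for the right end point. One step changes the depth by $O(1)$. We put $Y_x=Z_x\,t^{-(m+1)/2}$.

**Lemma 3.3.** *There are $\eta,c,C_0,C_1>0$ such that the following hold for large $t$, for $|\alpha(x)-\beta|\le\eta$, and for $a\notin A_j(l)$. We abbreviate $\delta=\delta(x)$ and $\Delta=\Delta(x,l,a)$.*

1. *If $\delta\ge C_0$, then $\Delta\ge c\,\delta\,Y_x$.*
2. *If $\delta\ge-\eta\sqrt t$, then $\Delta\ge-C_1(1+\max\{0,-\delta\})\,Y_x$.*
3. *If $\hat g_{l,a}$ vanishes to order $m$ at $\beta$ and $-\eta\sqrt t\le\delta\le-C_0$, then $\Delta<0$.*

**Proof.** Fix a compact neighbourhood $K$ of $\beta$ as permitted by Lemma 3.1(2). Let $m'\le m$ be the order of $\hat g_{l,a}$ at $\beta$, and put $v=\pm u=h_m+\delta/\sigma_\beta(x)$. As $\hat g_{l,a}$ is positive on $I_j$, the main term in (7) is $|\kappa|\mathrm{He}_{m'}(v)$. We have $|v|=O(\eta\sqrt t)$ and $|\delta|=O(\eta t+\sqrt t)$, with constants independent of $\eta$.

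For small $\eta$, the condition $\delta\ge-\eta\sqrt t$ keeps $v$ a fixed distance to the right of all zeros of $\mathrm{He}_1,\dots,\mathrm{He}_m$ other than $h_m$.

If $m'<m$, the main term is $\Theta((1+|v|)^{m'})$, and the relative error is $O(\eta+t^{-1/2})$. Thus $\Delta=\Omega(Z_xt^{-m'/2})=\Omega(tY_x)$. This proves the claims because $\delta=O(t)$.

If $m'=m$, the main term is $\Theta(1)\,(1+|v|)^{m-1}\delta/\sqrt t$, where $\Theta(1)$ is positive. The error is $(1+|v|)^{m-1}t^{-1/2}$ times
$$O\big((1+|v|)^2\big)=O(1+\delta^2/t)=O(1)+O(\eta+t^{-1/2})\,|\delta| .$$
For small $\eta$ and large $t$, we obtain
$$\Delta=Y_x\,(1+|v|)^{m-1}\big(\Theta(1)\,\delta+O(1)\big).$$
The claims follow, since $v$ is bounded for $-\eta\sqrt t\le\delta\le C_0$. ∎

Very large implied rates are covered by a version of the greed argument of [3, 11].

**Lemma 3.4.** *For the last phase, there is a constant $A$ such that $\Delta(x,l,a)>0$ whenever $a$ is not greedy, $t\ge1$, and $\alpha(x)\ge A$.*

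**Proof.** The gap $g=g_{l,a}$ is analytic, and $\hat g(\alpha)>0$ for large $\alpha$. Hence $g>0$ on some interval $(0,s_0]$ with $s_0<1$.

For a vector $(\xi_i)$ that is uniformly distributed on the standard simplex, $f_x(s)$ is proportional to $s^{n-1}\mathbb E\exp(-s\sum\lambda_i\xi_i)$. Since $\alpha(x)\ge A$ implies $n\ge At$, we get $(\ln f_x)'\ge A'=A-1-\lambda_{\max}$ on $(0,t]$. For $A'>0$, it follows that
$$\Delta(x,l,a)\ge f_x(t-s_0)\Big(\int_0^{s_0}g(s)\,ds-\frac1{A'}\Big),$$
which is positive for large $A$. ∎

### 3.3 General CTMDPs

So far, we have assumed that the scheduler returns to $\mathcal S_j$ for ever after one deviation. An optimal scheduler will leave $\mathcal S_j$ later, and it might pay to prepare for this. The next theorem shows that such preparation extends the windows of Lemma 3.3 by only a bounded number of steps.

**Theorem 3.5.** *For every CTMDP and every $\varepsilon>0$, there is a constant $C$ such that the following holds for all large $t$. Let $0\le j\le k$, and let the profile $x$ satisfy:*

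- *(L) if $j\ge1$, its depth in $I_j$ seen from $\alpha_j$ is at least $C$, and if $j=0$, then $\alpha(x)\ge\alpha_0+\varepsilon$;*
- *(R) if $j<k$, its depth in $I_j$ seen from $\alpha_{j+1}$ is at least $C$.*

*Then, for every $l\in N$, all optimal actions at $(x,l)$ belong to $A_j(l)$. For $j=k$, the scheduler $\mathcal S_k$ attains $U(x,l)$.*

**Proof.** We take $C\ge C_0$ for both end points. We may assume that $\varepsilon$ and $\eta$ are small compared with the length of $I_j$.

Condition (L) is preserved when a rate $\lambda$ is added. This is clear for $j=0$. For $j\ge1$, the mean $w_{\alpha_j}$ grows by $b=1/(\lambda+\alpha_j)$, while $\sigma_{\alpha_j}$ grows by at most $b^2/(2\sigma_{\alpha_j})=O(t^{-1/2})$. So the depth increases for large $t$.

Suppose that $x$ satisfies (L) and that $\alpha(x)$ is at most some fixed element of $I_j$. We apply Lemma 3.3(1) near a critical left end point and (6) elsewhere. For a constant $p$, this gives
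$$\Delta(x,l,a)\ge t^{-p}Z_x\qquad\text{for all }a\notin A_j(l).\tag{8}$$

*The last phase.* For $j=k$, (8) and Lemma 3.4 show that $\Delta>0$ for all non-greedy actions on all profiles that satisfy (L). Hence $D=0$ on these profiles, and (3) completes the proof.

*A bound on future gains.* Now let $j<k$, and let $K$ be the interval from $\alpha_j$ (or $\alpha_0+\varepsilon$) to $\alpha_{j+1}+1$. We apply (6) to $e^{-\lambda s}$ and to $H_l$. As $\min_\lambda q\le U\le U^{\mathcal S}$, all of $q(x,\lambda)$, $U(x,l)$, and $U^{\mathcal S}(x,l)$ are $\Theta(Z_x)$ for $\alpha(x)\in K$.

By (1), the expected optimal loss after an optimal action is $U-q$. It is therefore at most $\rho U$, for a constant $\rho<1$.

Start an optimal scheduler at $(x,l)$, where $x$ satisfies (L) and $\alpha(x)\le\alpha_{j+1}$. Let $(x_i,l_i,a_i)$ be its run, and let $i_t=\lfloor t^{1/3}\rfloor$. During the first $i_t$ steps, the implied rate changes by $o(1)$. Hence
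$$\mathbb E[Z_{x_i};\,l_i\in N]=O(\rho^iZ_x)\qquad\text{for }i\le i_t .$$
Iterating (3), and omitting the terms after $B$ is reached, we get
$$D(x,l)=-\mathbb E\sum_{i<i_t}\Delta(x_i,l_i,a_i)+O(\rho^{i_t}Z_x).$$

If $\alpha(x)\le\alpha_{j+1}-\eta/3$, all the terms $\Delta$ are non-negative by (8). Thus
$$D(x,l)=O(\rho^{i_t}Z_x).\tag{9}$$

Suppose instead that $\alpha(x)\ge\alpha_{j+1}-\eta/2$ and that the depth of $x$ seen from $\alpha_{j+1}$ is non-negative. Then $x_i$ has depth at least $-O(i)$, and Lemma 3.3(2) gives
$$D(x,l)=O\Big(\sum_i(1+i)\rho^i\Big)Y_x+O(\rho^{i_t}Z_x)=O(Y_x).\tag{10}$$
The constant here does not depend on $C$.

*The comparison.* Let $x$ satisfy (L) and (R), and let $a\notin A_j(l)$. We apply these bounds at $x+\lambda(l,a)$ and use (5).

If $\alpha(x)\le\alpha_{j+1}-\eta/2$, the sum in (3) is $O(\rho^{i_t}Z_x)$. By (8), it is smaller than $\Delta(x,l,a)$.

Otherwise, for large $C$, the next profile still has non-negative depth. The sum in (3) is then $O(Y_x)$, while $\Delta(x,l,a)\ge cC\,Y_x$ by Lemma 3.3(1). For large $C$, the sum is again the smaller term.

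In both cases $Q(x,l,a)>U^{\mathcal S}(x,l)\ge U(x,l)$, so $a$ is not optimal. ∎

Every step increases $w_\beta$ by at least $1/(\lambda_{\max}+\beta)$. A run therefore crosses the excluded window around a critical rate $\beta$ in $O(\sqrt t)$ steps. If both multiplicities are $1$, it does so in $O(1)$ steps. For the last phase, the boundary is sharp.

**Theorem 3.6.** *Consider a CTMDP with at least one critical rate. Let $m$ be the multiplicity of $\alpha_k$ in the last phase, and let $\bar n=(\lambda_{\max}+\alpha_k)t$. Then, as $t\to\infty$,*
$$n^*(t)=\bar n+h_m\sqrt{\bar n}+O(1).$$

**Proof.** With $b_i=1/(\lambda_i+\alpha_k)$, the depth is $\sum b_i-h_m(\sum b_i^2)^{1/2}-t$. For large $n$, it increases in every $b_i$ over the range of possible values. Among the profiles of size $n$, it is thus minimal for $n$ copies of $\lambda_{\max}$, where it equals
$$\frac{n-h_m\sqrt n-\bar n}{\lambda_{\max}+\alpha_k}.$$

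Let $C'$ be a sufficiently large constant. For $n\ge\bar n+h_m\sqrt{\bar n}+C'$, this depth is at least $C$, and Theorem 3.5 gives the upper bound.

For $n=\lfloor\bar n+h_m\sqrt{\bar n}-C'\rfloor$, the depth of this profile is bounded and at most $-C_0$. Its implied rate tends to $\alpha_k$. Lemma 3.3(3) provides a pair $(l,a)$ with $\Delta<0$, which gives the lower bound. ∎

It remains to consider the start of a run, where the implied rate can lie below $\alpha_0$. We call a CTMDP *settled* if, for the scheduler $\mathcal S_0$ and all $l\in N$ and $a\notin A_0(l)$,
$$\liminf_{s\to\infty}\frac{H_{l,a}(s)}{H_l(s)}>1\qquad\text{and}\qquad\int_0^\infty e^{-\alpha_0s}H_{l,a}(s)\,ds=\infty .$$
For such models, the first phase extends back to the first step.

**Theorem 3.7.** *For a settled CTMDP, Theorem 3.5 holds for $j=0$ without condition (L).*

**Proof.** Choose $c\in(0,\frac12)$ and $s_1>0$ such that $H_l\le(1-2c)H_{l,a}$ on $[s_1,\infty)$ for all $l$ and all $a\notin A_0(l)$. The function $G=(1-c)H_{l,a}-H_l$ is at least $cH_{l,a}$ on this interval, and at least $-1$ everywhere.

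By the divergence assumption, we can choose $s_2$ and a small $\varepsilon>0$ such that $\alpha'=\alpha_0+3\varepsilon$ satisfies
$$c\int_{s_1}^{s_2}e^{-\alpha's}H_{l,a}(s)\,ds>\int_0^{s_1}e^{-\alpha's}\,ds\tag{11}$$
for all these pairs. Call $x$ *early* if $w_{\alpha_0+\varepsilon}(x)<t$. Early profiles have size $O(t)$, and all other profiles satisfy (L).

For a non-empty early profile, the density $f_{x,\alpha'}$ has mean $t-\Omega(t)$ and variance $O(t)$. By Chebyshev's inequality, it takes a value $\Omega(t^{-1/2})$ within $O(\sqrt t)$ of its mean. It is log-concave, being a convolution of exponential densities, and its integral is $1$. For large $t$, its mode must therefore lie below $t-s_2$.

By (4), $e^{\alpha's}f_x(t-s)$ is then non-decreasing on $[0,s_2]$. With (11), this gives $\int_0^tf_x(t-s)G(s)\,ds>0$, that is,
$$(1-c)\,Q^{\mathcal S}(x,l,a)>U^{\mathcal S}(x,l)\qquad\text{for }a\notin A_0(l).\tag{12}$$
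For the empty profile, (12) follows from $G(t)>0$.

We now prove $U\ge(1-c)U^{\mathcal S}$ on early profiles by backward induction. A successor of an early profile that is not itself early has its implied rate in $[\alpha_0+\varepsilon,\alpha_0+2\varepsilon]$ for large $t$. There the inequality follows from (9), or from $D=0$ if $k=0$.

If the inequality holds at all successors of an early profile, then $Q\ge(1-c)Q^{\mathcal S}$ for every action. By (12), no action outside $A_0(l)$ is optimal. The remaining actions have $Q^{\mathcal S}=U^{\mathcal S}$, which completes the induction. ∎

### 3.4 Uniform CTMDPs

In a uniform CTMDP, a profile is just a step number $n$, and $\alpha(n)=n/t-\lambda$. For typical models, our results describe the optimal scheduler from the first step onwards.

**Corollary 3.8.** *Fix the locations, the enabled actions, a non-empty goal region, and a uniform rate $\lambda$. For Lebesgue-almost all transition probabilities, there is a constant $C$ such that, for large $t$, the action $\mathcal S_j(l)$ is the only optimal action at $(n,l)$ whenever*
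$$(\lambda+\alpha_j)t+C\le n\le(\lambda+\alpha_{j+1})t-C .$$
*The left condition is omitted for $j=0$, and the right one for $j=k$. In particular, the optimal decision rule changes $O(1)$ times as $t\to\infty$.*

**Proof.** By Theorems 3.5 and 3.7, it suffices to show that almost every model is settled, has singleton sets $A_j(l)$, and has only multiplicities $1$. We may assume that all transition probabilities out of $N$ are positive.

Fix a positional scheduler $\mathcal S$ and an action $a\ne\mathcal S(l)$. We vary $y=\mathbf R(l,a,l)$, compensate with one rate into $B$, and keep all other rates fixed. Wherever $W^{\mathcal S}_\alpha$ is finite,
$$\frac{(\lambda+\alpha)\,\hat g_{l,a}(\alpha)}{W^{\mathcal S}_\alpha(l)}=y-\psi(\alpha)$$
for a rational function $\psi$ that does not depend on $y$. This expression can have a multiple zero, or vanish identically, only if $y$ is one of the finitely many critical values of $\psi$.

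Let $r\in(0,1)$ and $v>0$ be the Perron root and right eigenvector of the transition matrix of $\mathcal S$ on $N$. Then $H_l(s)\sim c\,v(l)e^{-\lambda(1-r)s}$ for some $c>0$, and
$$\frac{H_{l,a}(s)}{H_l(s)}\longrightarrow\frac{\sum_{l'\in N}\mathbf P(l,a,l')v(l')}{r\,v(l)} .$$
This limit equals $1$ for at most one $y$. By Fubini's theorem, the exceptions for all $\mathcal S$, $l$, and $a$ form a null set.

Outside this set, the claims on singletons and multiplicities hold. For $\mathcal S=\mathcal S_0$, the cost is finite exactly for $\alpha>-\lambda(1-r)$. It is finite on $I_0$ and is at least $W_\alpha$, so $\alpha_0=-\lambda(1-r)$. The required integrals thus diverge. A limit ratio below $1$ would make $\hat g_{l,a}$ negative near $\alpha_0$. Hence all the limits exceed $1$, and the model is settled. ∎

Theorem 3.6 does not cover models without a critical rate. In the uniform case, we can give the growth rate of the greed bound with no assumption at all.

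For a non-greedy pair $(l,a)$, put $e_i=d_l[i]-d_{l,a}[i]$ and $E(z)=\sum_ie_iz^{-i}$. This function is rational, and it is positive for large real $z$. For complex $\zeta\ne0$, write
$$\varphi_\zeta(y)=\mathrm{Re}\,\zeta-y\ln|\zeta| .$$
We define three numbers, each of which is $0$ if no candidate exists:

- $r$ is the largest positive pole of $E$;
- $z_0$ is the largest zero of $E$ in $(r,\infty)$;
- $y_0$ is the supremum of all $y>0$ for which some pole $\zeta$ satisfies $|\zeta|>\max\{y,r\}$ and $\varphi_\zeta(y)>\varphi_{\max\{y,r\}}(y)$.

For $y\ge r$, the last inequality says that $\omega=\zeta/y$ satisfies $|\omega e^{1-\omega}|<1$. Equality in this condition is the equation of Szegő's curve.

**Theorem 3.9.** *For every uniform CTMDP, $n^*(t)/(\lambda t)$ converges to the maximum $\gamma$ of the numbers $z_0$ and $y_0$ over all non-greedy pairs. If there is no such pair, $\gamma=0$.*

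**Proof.** Put $\theta=\lambda t$ and $p(n)=e^{-\theta}\theta^n/n!$. For a rational function $G(z)=\sum_{i\ge0}G_iz^{-i}$, let
$$\Delta_G(n)=\sum_ip(n+i)\,G_i=\frac{e^{-\theta}}{2\pi\mathrm i}\oint e^{\theta z}z^{-n-1}G(z)\,dz,$$
where the integral is over a large circle. As the number of steps up to time $t$ is Poisson distributed, $\Delta(n,l,a)=\Delta_E(n)$.

*An expansion.* Let $\theta\to\infty$ and $n/\theta\to y>0$, where $y$ is not a pole of $G$. Shrink the contour to $|z|=n/\theta$, with small outward detours around the poles of modulus $y$. Away from the positive axis, the integrand is exponentially smaller than $p(n)$. Stirling's formula gives
$$\Delta_G(n)=p(n)\big(J+O(e^{-c\theta})\big)+\sum_{\text{poles }|\zeta|>y}R_\zeta,\tag{13}$$
where $c>0$ and, for a small fixed $\varepsilon$,
$$J=(1+o(1))\sqrt{\frac n{2\pi}}\int_{-\varepsilon}^{\varepsilon}e^{n(e^{\mathrm i\omega}-1-\mathrm i\omega)}\,G\Big(\frac n\theta e^{\mathrm i\omega}\Big)d\omega=G(y)+o(1).$$

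A pole of order $m$ contributes the residue
$$R_\zeta=e^{\theta(\zeta-1)}\zeta^{-n}\theta^{m-1}(c_\zeta+o(1)),$$
where $c_\zeta$ is a non-zero multiple of $(1-y/\zeta)^{m-1}$. Say that a quantity has *exponent* $\varphi$ if its modulus is $e^{\theta(\varphi-1+o(1))}$. Then $R_\zeta$ has exponent $\varphi_\zeta(y)$, and $p(n)$ has exponent $\varphi_y(y)$.

We use two monotonicity facts. First, $\varphi_\varrho(y)$ increases strictly with real $\varrho\ge y$. Second, if $|\zeta|>\max\{y,r\}$, then $\varphi_\zeta(y)-\varphi_{\max\{y,r\}}(y)$ has the negative derivative $\ln(\max\{y,r\}/|\zeta|)$ in $y$. In particular, this difference is negative for $y>y_0$.

*The upper bound.* By Lemma 3.4 and compactness, it suffices to show that $\Delta_E(n)$ is eventually positive along every sequence with $n/\theta\to y\in(\gamma,\infty)$.

If $y>r$, all residues in (13) are negligible, and $\Delta_E(n)/p(n)\to E(y)>0$.

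If $y\le r$, then $z_0=0$, so $E(z)\to+\infty$ as $z\downarrow r$. Write $E=E^++E^-$, where $E^-$ is the sum of the principal parts at the poles outside $[0,\infty)$. All but finitely many coefficients of $E^+$ satisfy $E^+_i\ge c\,r^i$, for some $c>0$. Since $p(n+i)/p(n)\to y^{-i}$, Fatou's lemma gives $\Delta_{E^+}(n)/p(n)\to\infty$.

Moreover, $\Delta_{E^+}(n)$ has exponent at least $\varphi_r(y)$. For $y=r$, this follows from the preceding limit. For $y<r$, it follows from the single term with $n+i=\lfloor r\theta\rfloor$.

By (13), $\Delta_{E^-}(n)$ is $O(p(n))$ plus residues, all of which have exponent below $\varphi_r(y)$. For $|\zeta|>r$, this holds because $y>y_0$. For $y<|\zeta|\le r$, it holds because $\varphi_\zeta(y)<\varphi_{|\zeta|}(y)\le\varphi_r(y)$. Hence $\Delta_E(n)$ is eventually positive.

*The lower bound from poles.* Let $0<y<y_0$. By excluding finitely many values, we may assume that $y$ is not a pole, and that distinct non-conjugate poles have different exponents. Let $\zeta$ have the largest exponent among the poles with $|\zeta|>y$. Then
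$$\varphi_\zeta(y)>\varphi_{\max\{y,r\}}(y)\ge\varphi_y(y).$$
So $\zeta$ is not a positive real, but $\mathrm{Re}\,\zeta>0$. Thus $0<|\arg\zeta|<\pi/2$.

By (13), $\Delta_E(n)$ is a positive multiple of $\cos(\xi_\theta-n\arg\zeta)+o(1)$, where $\xi_\theta$ does not depend on $n$. It is therefore negative for some $n=y\theta+O(1)$. This proves $\liminf n^*(t)/\theta\ge y_0$.

*The lower bound from zeros.* Let $z_0>y_0$, and write $E(z)\sim\kappa(z-z_0)^m$ near $z_0$, where $\kappa>0$. For $y=z_0$, the residues in (13) are exponentially smaller than $p(n)$. Take $n=\lfloor z_0\theta+u\sqrt{z_0\theta}\rfloor$ for a fixed $u$. The substitution $\omega=\xi/\sqrt n$ and dominated convergence give
$$J=\kappa\,(z_0/\sqrt n)^m\big(\mathrm{He}_m(u)+o(1)\big).$$
This is negative for $u$ slightly below $h_m$. Hence $\liminf n^*(t)/\theta\ge z_0$. ∎

### 3.5 Examples

**Three phases.** The example of [11] has the locations $l_0$ and $l_1$ and the goal $l_2$.

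- In $l_0$, action $a$ leads to $l_2$ with rate $2$. Action $b$ leads to $l_1$ and to $l_2$ with rate $3$ each.
- In $l_1$, action $a$ leads to $l_2$ with rate $1$ and to $l_1$ with rate $5$. Action $b$ leads to $l_0$ with rate $6$.

Here $\alpha_0=-2$. The table lists the phases and the transformed gaps of the unused actions.

| Phase | Actions in $l_0,l_1$ | $\hat g$ in $l_0$ | $\hat g$ in $l_1$ |
|---|---|---|---|
| $(-2,0)$ | $a,b$ | $\dfrac{-\alpha}{(2+\alpha)(6+\alpha)^2}$ | $\dfrac{4-\alpha}{(2+\alpha)(6+\alpha)^2}$ |
| $(0,6)$ | $b,b$ | $\dfrac{\alpha}{(2+\alpha)(\alpha^2+12\alpha+18)}$ | $\dfrac{6-\alpha}{(6+\alpha)(\alpha^2+12\alpha+18)}$ |
| $(6,\infty)$ | $b,a$ | $\dfrac{\alpha-2}{(1+\alpha)(2+\alpha)(6+\alpha)}$ | $\dfrac{\alpha-6}{(1+\alpha)(6+\alpha)^2}$ |

All multiplicities are $1$. The model is settled, because the tails in the first phase decay like $e^{-2s}$, with limit ratios $9/8$ and $5/4$.

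Histories that have not reached the goal contain only the rate $6$. For large $t$, the optimal decisions are therefore $(a,b)$ up to step $6t$, then $(b,b)$ up to step $12t$, and $(b,a)$ afterwards, apart from $O(1)$ steps at the two changes. In particular, $n^*(t)=12t+O(1)$.

**A Hermite window.** Consider a uniform acyclic model with a single choice. Action $a$ reaches the goal in one step with probability $1/9$, and in three steps otherwise. Action $b$ reaches it in two steps with probability $5/9$, and in four steps otherwise.

Then $a$ is greedy, and $E(z)=(z-2)^2/(9z^3)$. As $\hat g(\alpha)=E(z)/(\lambda z)$ for $z=1+\alpha/\lambda$, the action $a$ is discount-optimal for every rate, and $b$ only ties with it at $\alpha=\lambda$. Nevertheless, Theorem 3.6 gives
$$n^*(t)=2\lambda t+\sqrt{2\lambda t}+O(1).$$
This can be checked directly, since $\Delta(n)$ is a positive multiple of $(n+3-2\lambda t)^2-(n+3)$. Thus $b$ is the only optimal action for $\Theta(\sqrt t)$ consecutive step numbers.

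**A transcendental greed bound.** Consider a uniform model with a single choice, in which all probability not mentioned below leads to the goal.

- Action $a$ leads with probability $2/3$ to a location with a self-loop of probability $1/2$.
- Action $b$ leads to the first location of a cycle of length six. The edges of the cycle have the probabilities $\frac12,\frac13,\frac14,\frac12,1,\frac34$, in this order.

Then $a$ is greedy, and the sequence $3\cdot2^ie_{i+1}$ repeats $1,1,0,-1,-1,0$. Hence
$$E(z)=\frac{4z}{3(4z^2-2z+1)},$$
with poles $\frac12e^{\pm\mathrm i\pi/3}$ and $r=z_0=0$. By Theorem 3.9, $n^*(t)/(\lambda t)$ tends to the solution $\gamma\approx0.0933$ of
$$\gamma\,(1-\ln2\gamma)=\tfrac14,\qquad0<\gamma<\tfrac12 .$$
If $\gamma$ were algebraic, $\ln2\gamma$ would be a non-zero algebraic number with an algebraic exponential. This contradicts the Hermite–Lindemann theorem.

By (13), the sign of $\Delta(n)$, and with it the optimal action, changes $\Theta(t)$ times. Corollary 3.8 therefore does not extend to all uniform CTMDPs.

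## 4 Extension to Continuous-Time Markov Games

In a Markov game, the locations are divided between an angelic player, who minimises the loss, and a demonic player, who maximises it. Both use history-dependent time-abstract strategies. The value satisfies (1), with a maximum in the demonic locations. This follows by backward induction on games truncated after finitely many steps, because $\Pr(T_x\le t)\to0$ uniformly (cf. [3]).

We make the same change in (2). We only use positive discount rates, for which the discounted game has a unique value [6], and so we put $\alpha_0=0$. Critical rates, phases, and the pairs $\mathcal S_j$ of positional strategies are defined as before. The pair $\mathcal S_k$ is called greedy, and $n^*(t)$ is the least $n$ such that its actions are optimal for their owners whenever $|x|\ge n$.

In demonic locations, we reverse the signs of $g_{l,a}$, $\Delta$, and $E$. A positive sign then always means that a deviation harms the player who makes it.

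**Theorem 4.1.** *With these conventions, Theorems 3.5 and 3.6 hold for Markov games, and Theorem 3.9 holds for uniform Markov games.*

**Proof.** The proof of the finiteness of the phases and of Lemma 3.1(1)–(3) is unchanged. Lemmas 3.2–3.4 only concern the gaps of a fixed positional scheduler, so they apply to the signed gaps.

On a set of profiles closed under adding rates, $U^{\mathcal S}$ solves the game version of (1) exactly if all signed $\Delta$ are non-negative. This gives the case $j=k$ of Theorem 3.5, as well as Theorems 3.6 and 3.9, with the same proofs.

For $j<k$, the difference $D=U^{\mathcal S}-U$ can now have either sign. Since $\Delta(x,l,\mathcal S(l))=0$, the optimality equations imply, for both kinds of location,
$$|D(x,l)|\le\max_a\big(-\Delta(x,l,a)\big)+\max_{\lambda,l'}|D(x+\lambda,l')| .$$

The implied rates under consideration lie in a compact subset of $(0,\infty)$. Hence (5) gives $Z_{x+\lambda}\le\rho Z_x$ for a constant $\rho<1$. Applying (6) to $g=1$ gives $|D(x,l)|\le\Pr(T_x\le t)=O(Z_x)$. Iterating the displayed inequality $i_t$ times, with (8) and Lemma 3.3(2), thus yields (9) and (10) for $|D|$.

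For the owner of $l$, an action $a\notin A_j(l)$ is worse than $\mathcal S_j(l)$ by at least
$$\Delta(x,l,a)-2\max_{\lambda,l'}|D(x+\lambda,l')| .$$
Under (L) and (R), this is positive for large $C$ and $t$, by the comparison that concludes the proof of Theorem 3.5. ∎
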